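# THE THREE-QUARTER BARRIER FOR VISCOSITY APPROXIMATION WITH W-MAPPINGS AND A SPLIT FEASIBILITY CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lv and Fong combined a Meir–Keeler contraction, a W-mapping and a CQ step in a viscosity method in Hilbert spaces. We ask how fast its steps $\|x_{n+1}-x_n\|$ can be made to decay, in the worst case, by choosing the weights of the W-mapping. For a W-mapping generated by one nonexpansive mapping, with constant step size and mixing ratio, the best exponent is $3/4$. With viscosity coefficients $1/(n+1)$, weights bounded away from one give the exact order $n^{-1/2}$, and the weights $3k/(3k+4)$ give the exact order $n^{-3/4}$. No convergent sequence of weights does better, and no sequence gains more than a factor $(\log n)^{3/2}$. The barrier is nonlinear: for affine mappings, suitable weights give $n^{-7/9}$.

**Keywords.** Asymptotic regularity; Meir–Keeler contraction; Split feasibility problem; Viscosity approximation; W-mapping.

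## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is linear, normalized so that $\|A\|\le1$. The split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$. Its solution set is denoted by $Sol(SFP)$. The CQ method [3] solves it by projected steps along $-Mx$, where $M=A^*(I-P_Q)A$ and $P_Q$ is the nearest point projection.

Recall that $g:C\to C$ is a Meir–Keeler (MK) contraction [12] if for each $\varepsilon>0$ there is $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|g(x)-g(y)\|<\varepsilon$. Such a mapping is nonexpansive. Moudafi [13] replaced the anchor in Halpern's iteration [8] by a Banach contraction, and Suzuki [18] showed that an MK contraction suffices.

Given nonexpansive $T_k:C\to C$ and weights $\delta_k\in(0,1)$, the W-mappings [16] are defined by
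$$V_{n,n+1}=I,\qquad V_{n,k}=(1-\delta_k)I+\delta_kT_kV_{n,k+1},\qquad W_n=V_{n,1}.$$
Put $\pi_k=\delta_1\cdots\delta_k$ and $\pi_0=1$. Lv and Fong [11] combined these ingredients to find a common fixed point of the $T_k$ in $Sol(SFP)$. With a constant step size $\mu\in(0,2)$ and mixing ratio $\gamma\in(0,1)$, their method reads
$$x_{n+1}=P_C\Big(\alpha_ng(x_n)+(1-\alpha_n)\big[\gamma(x_n-\mu Mx_n)+(1-\gamma)W_nx_n\big]\Big),\qquad x_1\in C.\tag{1.1}$$
They assume $\sup_k\delta_k<1$ and $\sum\pi_k<\infty$. The pivotal step of their proof is $\|x_{n+1}-x_n\|\to0$, for which no rate is given.

For Moudafi's method with a Banach contraction, Sabach and Shtern [15] obtained steps of size $O(1/n)$; see also [5]. Their bound blows up as the contraction constant tends to one, and an MK contraction need not have such a constant. The quantitative results of Kohlenbach and Pinto [10] for MK contractions depend on a modulus of $g$. When no contraction strength is available, the benchmark is the rate $O(n^{-1/2})$ for averaged iterations [1, 6].

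Two works bear on the role of the weights. Sulaver [17] proved strong convergence of a related method for arbitrary weights, and obtained weight-dependent rates under a Hölder error bound. Dungey [7] showed that, for a power-bounded *linear* operator $T$, suitable heavy-tailed averages $\sum p_kT^k$ have iterates with steps $O(1/n)$. If every $T_k$ equals a linear $T$, then $W_n$ is an average of powers of $T$ with tail probabilities $\pi_k$. The idea of trying slowly decaying $\pi_k$ therefore comes from [7].

**Question.** How much can the weights accelerate the asymptotic regularity of (1.1), with no error bound and no quantitative information on $g$?

For an arbitrary family $\{T_k\}$, they cannot improve on $n^{-1/2}$ (Remark 3.5). However, a family with a common fixed point can be replaced by the single mapping $T=\sum2^{-k}T_k$, whose fixed point set $F(T)$ is $\bigcap F(T_k)$ [2]. So from now on we take $T_k=T$ for all $k$, and we assume that
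$$\Omega=F(T)\cap Sol(SFP)\ne\emptyset .$$
Fix $\gamma,\mu,\{\alpha_n\}$ and the weights. Let $\mathcal R_n$ be the supremum of $\|x_{n+1}-x_n\|$ over all spaces and data $C,Q,A,T,g,x_1$ as above, with $C$ contained in the unit ball. For $\alpha_n=1/(n+1)$ we prove the following.

| Weights | Order of $\mathcal R_n$ |
|---|---|
| $\sum k\pi_k<\infty$, in particular $\sup\delta_k<1$ | exactly $n^{-1/2}$ |
| $\delta_k=k/(k+s)$, $4/3\le s<2$ | exactly $n^{-1/s}$ |
| $\delta_k=k/(k+s)$, $5/4\le s\le4/3$ | exactly $n^{-3/4}$ |
| any convergent sequence | at least $n^{-3/4}$ |
| any sequence | at least $n^{-3/4}(\log n)^{-3/2}$ |

The lower bounds hold for every choice of $\alpha_n\to0$. If $T$ is affine, the order $n^{-1/s}$ persists below $s=4/3$, at least down to $s=9/7$.

The barrier arises as follows. The split constraint can hold the iterates at distance $n^{-1/2}$ from $F(T)$ for $n$ steps. At that distance, a nonlinear $T$ can rotate a disc of radius $n^{-1/4}$ through the angle $n^{-1/2}$, while leaving points closer to $F(T)$ unrotated. The long tail of the W-mapping then does nothing to damp the rotation. The upper bound shows that no mapping behaves worse.

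## 2. Preliminaries

The letter $c$ denotes positive constants that depend only on $\gamma$, $\mu$ and the weights, and that may change from line to line. We write $\eta_k=1-\delta_k$. We call $T$ *affine* if it is the restriction of an affine nonexpansive self-mapping of $H_1$.

**Lemma 2.1.** [18] *If $g$ is an MK contraction on the convex set $C$, then for each $\varepsilon>0$ there is $c_\varepsilon\in(0,1)$ such that $\|x-y\|\ge\varepsilon$ implies $\|g(x)-g(y)\|\le c_\varepsilon\|x-y\|$.*

**Lemma 2.2.** [14] *If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.3.** *Let $K$ be a nonempty closed convex set, $R_K=I-P_K$, and $\Phi=\langle R_Kx-R_Ky,x-y\rangle$. Then*
$$\|R_Kx-R_Ky\|^2\le\Phi,\qquad\|P_Kx-P_Ky\|^2\le\|x-y\|^2-\Phi,\qquad\langle R_Kx,x-y\rangle\le\|R_Kx\|\sqrt\Phi+\Phi .$$

*Proof.* We have
$$\Phi=\|R_Kx-R_Ky\|^2+\langle R_Kx,P_Kx-P_Ky\rangle+\langle R_Ky,P_Ky-P_Kx\rangle,$$
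and all three terms are nonnegative. The assertions follow on writing $x-y=(R_Kx-R_Ky)+(P_Kx-P_Ky)$. □

For $N\ge1$ and $x\in C$, put
$$u_k=V_{N,k}x,\qquad w_k=x-u_k,\qquad b_k=x-Tu_{k+1}=w_k/\delta_k,\qquad a_k=u_{k+1}-Tu_{k+1}=b_k-w_{k+1}.$$
Thus $w_1=x-W_Nx$ and $w_{N+1}=0$. Primes denote the same objects for a second point $y\in C$. We set $h=x-y$ and
$$D_N(x,y)=\|h\|^2-\|W_Nx-W_Ny\|^2,\qquad q_k=\|u_{k+1}-u'_{k+1}\|^2-\|Tu_{k+1}-Tu'_{k+1}\|^2\ge0 .$$
The next identity is a two-point form of the descent estimate in [17, Theorem 3.1].

**Lemma 2.4.** *For $p\in F(T)$ and $N'>N$,*
$$D_N(x,y)=\sum_{k=1}^N\Big(\pi_kq_k+\pi_{k-1}\frac{\eta_k}{\delta_k}\|w_k-w_k'\|^2\Big),\tag{2.1}$$
$$\|x-Tx\|^2\le cD_N(x,p),\qquad\|W_{N'}x-W_Nx\|\le\pi_N\|V_{N',N+1}x-x\|.\tag{2.2}$$

*Proof.* The identity for the squared norm of a convex combination gives
$$\|h\|^2-\|u_k-u_k'\|^2=\delta_k\big(\|h\|^2-\|u_{k+1}-u_{k+1}'\|^2\big)+\delta_kq_k+\frac{\eta_k}{\delta_k}\|w_k-w'_k\|^2 .$$
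Multiplying by $\pi_{k-1}$ and summing proves (2.1). For $y=p$ all $w_k'$ vanish, and $\|x-Tx\|\le\|b_1\|+\|w_2\|$. This gives the first part of (2.2). The second part holds because level $k$ of the recursion is $\delta_k$-Lipschitz in its inner argument. □

The main tool is the following inequality. Its proof compares the sequence $\{u_k'\}$ with shifted copies of $\{u_k\}$, as in the method of difference quotients.

**Lemma 2.5.** *Let $\delta_k=k/(k+s)$ with $1<s<2$. Let $r,N$ be positive integers with $4r\le N$ and $r\le N^{2s/(2+s)}$. For $x,y\in C$ and $p\in F(T)$, put $D=D_N(x,y)$ and $E=D_N(x,p)$. Then*
$$\langle x-W_Nx,h\rangle\le c\Big(r^{s/2}D+(\kappa+r^{3s/2-2})E+r^{s/2-1}\sqrt E\,\|h\|\Big),\tag{2.3}$$
*where $\kappa=0$ if $T$ is affine and $\kappa=1$ otherwise.*

*Proof.* Here $\pi_k\asymp k^{-s}$ and $\eta_k/\delta_k=s/k$. So (2.1) gives $\sum k^{-s-1}\|w_k\|^2\le cE$.

*Step 1: pointwise bounds.* Put $d_k=u_k-u_{k+1}$. Then $\|d_N\|=\delta_N\|x-Tx\|$, and for $k<N$,
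$$d_k=(\eta_k-\eta_{k+1})b_{k+1}+\delta_k(Tu_{k+1}-Tu_{k+2}).$$
Hence $\|d_k\|\le ck^{-2}\|w_{k+1}\|+\delta_k\|d_{k+1}\|$. Iterating, and using the Cauchy–Schwarz inequality and (2.2), we obtain
$$\pi_{k-1}\|d_k\|\le c\sum_{k<j\le N}j^{-s-2}\|w_j\|+\pi_N\|x-Tx\|\le c\,(k^{-1-s/2}+N^{-s})\sqrt E .$$
For $k\le4r$ we have $N^{-s}\le ck^{-1-s/2}$. Also $\|w_1\|\le c\sqrt E$, $w_{k+1}=w_k+d_k$ and $a_k=(s/k)w_k-d_k$. Therefore
$$\|d_k\|+\|a_k\|+\frac{\|w_k\|}{k}\le ck^{s/2-1}\sqrt E\qquad(k\le4r).\tag{2.4}$$

*Step 2: one dyadic scale.* Put $\bar a_k=\frac1k\sum_{j\le k}a_j$. We claim that, for integers $1\le\ell\le k\le r$,
$$\langle\bar a_k-\bar a_{2k},h\rangle\le c\Big(\frac{k^s}{\ell}D+\ell k^{s-2}E+\frac{(\ell-1)^{s/2}}{k}\sqrt E\,\|h\|\Big).\tag{2.5}$$

For $0\le\ell\le k$, put $\xi_j^\ell=w_{j+\ell}-w_j'$. Nonexpansiveness of $T$ at the points $u_{j+\ell+1}$ and $u'_{j+1}$ says that
$$2\langle h,a_{j+\ell}-a_j'\rangle+\|\xi^\ell_{j+1}\|^2-\|b_{j+\ell}-b_j'\|^2\ge0 .$$
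For $\ell=0$ the left side equals $q_j$. Let $\Gamma_j=\min\{j,2k-j\}/(2k)$ for $0\le j\le2k$. Subtracting, and summing over $1\le j<2k$, we find
$$2\Big\langle h,\sum_j\Gamma_j(a_j-a_{j+\ell})\Big\rangle\le\sum_j\Gamma_jq_j+J_\ell-J_0,\tag{2.6}$$
where
$$J_\ell=\sum_j\Gamma_j\big(\|\xi_{j+1}^\ell\|^2-\|b_{j+\ell}-b_j'\|^2\big).$$

To estimate $J_\ell$, observe that
$$b_{j+\ell}-b'_j=\xi_j^\ell+\frac sj\Big(\xi_j^\ell-\frac{\ell}{j+\ell}w_{j+\ell}\Big).$$
We replace $\|b_{j+\ell}-b_j'\|^2$ by $\|\xi_j^\ell\|^2$, using $\Gamma_j\le j/(2k)$ to bound the error. We then sum by parts, using $|\Gamma_j-\Gamma_{j-1}|=1/(2k)$. This gives
$$|J_\ell|\le\frac ck\sum_{j\le2k}\Big(\|\xi_j^\ell\|^2+\frac{\ell^2\|w_{j+\ell}\|^2}{(j+\ell)^2}\Big)\le\frac ck\sum_{j\le2k}\big(\|w_j-w_j'\|^2+\ell^2j^{s-2}E\big),$$
where the second inequality follows from (2.4). By (2.1) and $s>1$, the right side of (2.6) is therefore at most $c(k^sD+\ell^2k^{s-2}E)$.

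On the other hand, $\ell^{-1}\sum_j\Gamma_j(a_j-a_{j+\ell})$ is the mean, over $0\le i<\ell$, of the vectors
$$\sum_j\Gamma_j(a_{j+i}-a_{j+i+1})=\frac1{2k}\Big(\sum_{j=i+1}^{i+k}a_j-\sum_{j=i+k+1}^{i+2k}a_j\Big).$$
For $i=0$ this vector is $\bar a_k-\bar a_{2k}$. For general $i$ it differs from $\bar a_k-\bar a_{2k}$ by
$$\frac1{2k}\sum_{j\le i}(2a_{k+j}-a_j-a_{2k+j}),$$
whose norm is at most $ck^{-1}i^{s/2}\sqrt E$ by (2.4). This proves (2.5).

*Step 3: summing the scales.* Put $\sigma=r^{s/2-1}\le1$, and take $\ell=\lceil\sigma k\rceil$ in (2.5). Since $\ell=1$ unless $k>1/\sigma$, we obtain
$$\langle\bar a_k-\bar a_{2k},h\rangle\le c\Big(k^{s-1}(\sigma^{-1}D+\sigma E)+\kappa k^{s-2}E+\mathbf 1_{\{k>1/\sigma\}}\sigma^{s/2}k^{s/2-1}\sqrt E\,\|h\|\Big)\tag{2.7}$$
with $\kappa=1$.

If $T$ is affine, we may work on all of $H_1$, and $D_N(x,x-\lambda h)=\lambda^2D$. Apply (2.5) with $\ell=1$ to the pair $x,\ x-\lambda h$, where $\lambda=1/(\sigma k)$, and divide by $\lambda$. This gives (2.7) with $\kappa=0$.

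Given $k\le r$, sum (2.7) over those of the indices $k,2k,4k,\dots$ that are less than $r$. The sums are geometric because $1<s<2$. The first index $k'$ not less than $r$ lies in $[r,2r)$, so $\|\bar a_{k'}\|\le c\sigma\sqrt E$. Hence each $\langle\bar a_k,h\rangle$ with $k\le r$ is bounded by the right side of (2.3).

Finally, $\pi_{k-1}w_k=\pi_k(a_k+w_{k+1})$. Telescoping and summing by parts, we get
$$w_1=\sum_{k<r}k(\pi_k-\pi_{k+1})\bar a_k+r\pi_r\bar a_r+\pi_rw_{r+1}.$$
The coefficients of the $\bar a_k$ are nonnegative, and their sum is $\sum_{k\le r}\pi_k\le c$. The last term has norm at most $cr^{-s/2}\sqrt E\le c\sigma\sqrt E$. This proves (2.3). □

We now write (1.1) as $x_{m+1}=S_mx_m$, where
$$U_m=\gamma(I-\mu M)+(1-\gamma)W_m,\qquad Z_m=\alpha_mg+(1-\alpha_m)U_m,\qquad S_m=P_CZ_m .$$
These mappings are nonexpansive. Put $\mathcal D_m(x,y)=\|h\|^2-\|S_mx-S_my\|^2$.

**Lemma 2.6.** *Let $\alpha_m\le1/2$, $p\in\Omega$, $\|x-p\|\le1$ and $\|g(p)-p\|\le1$. Put $\mathcal D=\mathcal D_m(x,y)$ and $G=\mathcal D_m(x,p)$. Then*
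$$D_m(x,y)\le c\mathcal D,\qquad D_m(x,p)+\|R_QAx\|^2\le cG,\tag{2.8}$$
$$\|(x-S_mx)-(y-S_my)\|\le c\big(\sqrt{\mathcal D}+\alpha_m\|h\|\big),\tag{2.9}$$
$$\langle x-S_mx,h\rangle\le(1-\alpha_m)(1-\gamma)\langle x-W_mx,h\rangle+c\big(\sqrt{G\mathcal D}+\mathcal D+\alpha_m\|h\|\big).\tag{2.10}$$

*Proof.* Let $\Phi_Q$ and $\Phi_C$ be the quantities of Lemma 2.3 for $(Q,Ax,Ay)$ and $(C,Z_mx,Z_my)$. Then $\|Mx-My\|^2\le\Phi_Q$, so
$$\|h-\mu(Mx-My)\|^2\le\|h\|^2-\mu(2-\mu)\Phi_Q .$$
Convexity of the squared norm and Lemma 2.3 now give
$$D_m(x,y)+\Phi_Q+\Phi_C\le c\mathcal D .$$
Since $Ap\in Q$ and $Z_mp=p+\alpha_m(g(p)-p)\in C$, the case $y=p$ gives
$$D_m(x,p)+\|R_QAx\|^2+\|R_CZ_mx\|^2\le cG\le c.$$
This proves (2.8). Next, (2.1) gives $\|w_1-w_1'\|^2\le cD_m(x,y)$, whence
$$\|h-(Z_mx-Z_my)\|\le c\big(\sqrt{\mathcal D}+\alpha_m\|h\|\big).\tag{2.11}$$
Together with $\|R_CZ_mx-R_CZ_my\|^2\le\Phi_C$, this proves (2.9).

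For (2.10), write
$$x-S_mx=\alpha_m(x-g(x))+(1-\alpha_m)\big[\gamma\mu Mx+(1-\gamma)(x-W_mx)\big]+R_CZ_mx .$$
Here $\|x-g(x)\|\le3$. By Lemma 2.3, both $\langle Mx,h\rangle=\langle R_QAx,Ah\rangle$ and $\langle R_CZ_mx,Z_mx-Z_my\rangle$ are at most $c(\sqrt{G\mathcal D}+\mathcal D)$. The remaining part of $\langle R_CZ_mx,h\rangle$ is controlled by (2.11). □

## 3. Main results

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1), with $T_k=T$, $\Omega\ne\emptyset$, an MK contraction $g$, and $\alpha_n=1/(n+1)$. Assume one of the following:*

1. *$\sum k\pi_k<\infty$ and $\rho=1/2$;*
2. *$\delta_k=k/(k+s)$ with $5/4\le s<2$, and $\rho=\min\{3/4,1/s\}$;*
3. *$\delta_k=k/(k+s)$ with $9/7\le s<2$, $T$ is affine, and $\rho=1/s$.*

*Then $\{x_n\}$ converges strongly to the unique point $\bar x$ with $\bar x=P_\Omega g(\bar x)$. Moreover, for every $p\in\Omega$,*
$$\|x_{n+1}-x_n\|\le cLn^{-\rho},\qquad L=\max\Big\{\|g(p)-p\|,\ \sup_m\|x_m-p\|\Big\}<\infty .$$

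*Proof.* By Lemma 2.1, $\|g(x)-g(p)\|\le c_1\|x-p\|+1$ for all $x\in C$. Hence
$$\|x_{n+1}-p\|\le(1-(1-c_1)\alpha_n)\|x_n-p\|+\alpha_n(1+\|g(p)-p\|),$$
and $L<\infty$. The case $L=0$ is trivial, so by rescaling we may assume $L=1$. Put
$$h_m=x_m-x_{m+1},\qquad v_m=\|h_m\|,\qquad G_m=\mathcal D_m(x_m,p).$$

*Step 1: the steps are almost monotone.* Since $\|S_mp-p\|\le\alpha_m$, we have
$$G_m\le\|x_m-p\|^2-\|x_{m+1}-p\|^2+2\alpha_m,\qquad\text{and so}\qquad\sum_{m=n}^{3n}G_m\le c.\tag{3.1}$$
Fix $n$, and put $\omega_m=n^{-2}+\pi_n\sqrt{G_m}$. By (2.2) and (2.8),
$$\|S_{l+1}x_m-S_lx_m\|\le c\omega_m\qquad(n\le l,m\le3n).\tag{3.2}$$
By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_{m=n}^{3n}\omega_m\le c(n^{-1}+\pi_n\sqrt n)\le cn^{-\rho}.$$
The last inequality uses $\pi_n=O(n^{-2})$ in case 1, $s\ge5/4$ in case 2, and $2s^2\ge s+2$ in case 3. Since $v_{m+1}\le v_m+c\omega_{m+1}$, it follows that
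$$v_{m'}\le v_m+cn^{-\rho}\qquad(n\le m\le m'\le3n).\tag{3.3}$$

In case 1, some $m\in[n,2n)$ has $G_m\le c/n$. Then $v_m\le cn^{-1/2}$ by (2.9) with $y=p$, and (3.3) yields the rate. Steps 2 and 3 treat the other two cases.

*Step 2: the orbit is almost straight over short stretches.* Put
$$V=n^{-\rho}+\max_{n\le m\le3n}v_m\le v_n+cn^{-\rho},$$
and let $1\le j\le n$. For $n\le m\le3n-j$, the vectors $x_m-x_{m+j}$ and $x_{m+1}-x_{m+j+1}$ have norm at most $jV$. By (3.2), the latter differs from $S_mx_m-S_mx_{m+j}$ by at most $cj\omega_{m+j}$. Thus
$$\mathcal D_m(x_m,x_{m+j})\le\|x_m-x_{m+j}\|^2-\|x_{m+1}-x_{m+j+1}\|^2+cj^2V\omega_{m+j}.$$
Summing, we obtain
$$\sum_{m=n}^{3n-j}\mathcal D_m(x_m,x_{m+j})\le cj^2V^2.\tag{3.4}$$

The case $j=1$ of (3.4), together with (2.9) and (3.2), gives $\sum_{m=n}^{3n-1}\|h_m-h_{m+1}\|^2\le cV^2$. Since
$$x_m-x_{m+j}-jh_m=\sum_{l=0}^{j-1}\sum_{i=0}^{l-1}(h_{m+i+1}-h_{m+i}),$$
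Minkowski's inequality yields
$$\Big(\sum_{m=n}^{2n-1}\|x_m-x_{m+j}-jh_m\|^2\Big)^{1/2}\le cj^2V .$$
Consequently,
$$\sum_{m=n}^{2n-1}\langle h_m,x_m-x_{m+j}\rangle\ge j\sum_{m=n}^{2n-1}v_m^2-cj^2\sqrt n\,V^2.\tag{3.5}$$

*Step 3: the rate.* In both cases $\rho\le2s/(2+s)<1$. So for large $n$, Lemma 2.5 applies with $r=\lfloor n^\rho\rfloor$ and $N=m\in[n,2n)$. Since $\rho s\le1$,
$$r^{s/2}\le\sqrt n,\qquad r^{s/2-1}\le cn^{1/2-\rho},\qquad r^{3s/2-2}\le cn^{3/2-2\rho}.$$
Also $\kappa\le n^{3/2-2\rho}$, because either $\rho\le3/4$ or $\kappa=0$.

Insert (2.3) into (2.10) with $x=x_m$ and $y=x_{m+j}$, and sum over $m$. By (2.8), (3.1), (3.4) and the Cauchy–Schwarz inequality,
$$\sum_{m=n}^{2n-1}\langle h_m,x_m-x_{m+j}\rangle\le c\big(\sqrt n\,j^2V^2+n^{3/2-2\rho}+n^{1-\rho}jV\big).$$
Comparing with (3.5) and dividing by $jn$, we get
$$\frac1n\sum_{m=n}^{2n-1}v_m^2\le c\Big(\frac{j}{\sqrt n}V^2+\frac{\sqrt n}{j}n^{-2\rho}+n^{-\rho}V\Big).$$

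Take $j=\lceil\varepsilon\sqrt n\rceil$, where $\varepsilon\in(0,1)$ and $n\ge\varepsilon^{-2}$. The right side is then at most $c(\varepsilon V^2+\varepsilon^{-1}n^{-2\rho})$, with $c$ independent of $\varepsilon$. Fixing $\varepsilon$ small enough and using (3.3), we find
$$v_{2n}\le\tfrac14v_n+cn^{-\rho}\qquad(n\ge n_0),$$
where $n_0$ depends only on $\gamma,\mu,s$. Thus $(2n)^\rho v_{2n}\le\frac12n^\rho v_n+c$. Since $v_n\le2$, the numbers $n^\rho v_n$ are bounded by a constant $c$ along $n=2^in_0$. By (3.3), the same holds for all $n$.

*Step 4: strong convergence.* This step follows the usual pattern. By (3.1), $G_n\le2v_n+2\alpha_n\to0$. So $x_n-Tx_n\to0$ and $R_QAx_n\to0$, by (2.2) and (2.8). By Lemma 2.2 and weak lower semicontinuity of the distance to $Q$, all weak cluster points of $\{x_n\}$ lie in $\Omega$.

The MK contraction $P_\Omega g$ has a unique fixed point $\bar x$ [12]. Hence $\tau_n=\langle g(\bar x)-\bar x,x_{n+1}-\bar x\rangle$ satisfies $\limsup\tau_n\le0$. For $\varepsilon>0$, Lemma 2.1 gives
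$$\|g(x)-g(\bar x)\|^2\le c_\varepsilon\|x-\bar x\|^2+(1-c_\varepsilon)\varepsilon^2\qquad(x\in C).$$
From $\|x_{n+1}-\bar x\|^2\le\langle Z_nx_n-\bar x,x_{n+1}-\bar x\rangle$ we deduce
$$\begin{aligned}\|x_{n+1}-\bar x\|^2&\le\|\alpha_n(g(x_n)-g(\bar x))+(1-\alpha_n)(U_nx_n-\bar x)\|^2+2\alpha_n\tau_n\\&\le(1-(1-c_\varepsilon)\alpha_n)\|x_n-\bar x\|^2+\alpha_n\big((1-c_\varepsilon)\varepsilon^2+2\tau_n\big).\end{aligned}$$
As $\sum\alpha_n=\infty$, it follows that $\limsup\|x_n-\bar x\|\le\varepsilon$. Since $\varepsilon$ is arbitrary, the proof is complete. □

**Theorem 3.2.** *Let $\{\alpha_n\}\subset(0,1)$ tend to zero. The following hold for all sufficiently large $n$.*

*(a) For every sequence of weights, $\mathcal R_n\ge cn^{-3/4}(\log n)^{-3/2}$. If $\{\delta_k\}$ converges, then $\mathcal R_n\ge cn^{-3/4}$. These bounds are realized in $H_1=\mathbb R^4$.*

*(b) If $\sum k\pi_k<\infty$, then $\mathcal R_n\ge cn^{-1/2}$. If $\delta_k=k/(k+s)$ with $1<s<2$, then $\mathcal R_n\ge cn^{-1/s}$. These bounds are realized by plane rotations.*

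*Proof.* In all the examples, $C$ is the closed unit ball, $Q=\{0\}\subset\mathbb R$, $g=(1-n^{-2})I$, and $0\in\Omega$.

(a) *Step 1: a gap among the weights.* Let $K$ be the least index such that $\pi_K\le n^{-2}$ or $K=n$. Since $\pi_{K-1}>n^{-2}$, at most $c\log n$ indices $k\le K$ satisfy $\eta_k>\eta_2/2$. Hence there is an interval
$$(b,b+\Delta)\subset(\eta_2/2,\eta_2),\qquad\Delta\ge c/\log n,$$
containing none of $\eta_1,\dots,\eta_K$. If $\{\delta_k\}$ converges, the interval can be chosen independently of $n$. It suffices to prove $\mathcal R_n\ge c\Delta^{3/2}n^{-3/4}$.

*Step 2: the split constraint.* Write the points of $H_1=\mathbb C\times\mathbb R^2$ as $(\zeta,a,t)$. Put
$$\phi=\sqrt{\Delta/(4n)},\qquad\nu=(-\phi,\sqrt{1-\phi^2}),\qquad A(\zeta,a,t)=\langle(a,t),\nu\rangle .$$
With $e=(0,1)$, consider the positive definite matrix
$$B=\gamma\mu\,\nu\nu^\top+(1-\gamma)\delta_1ee^\top .$$
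Its least eigenvalue satisfies $\lambda\le B_{11}\le\Delta/(2n)$. A corresponding eigenvector $(a^0,t^0)$ satisfies
$$\big(\gamma\mu(1-\phi^2)+(1-\gamma)\delta_1-\lambda\big)t^0=\gamma\mu\phi\sqrt{1-\phi^2}\,a^0 .$$
We may therefore choose it of length $1/2$, with $t^0>0$ and $t^0\asymp\phi$.

*Step 3: the mapping.* Put $\theta=n^{-1/2}$ and
$$\varrho=\frac{\Delta t^0}{\sqrt{8\theta}}\asymp\Delta^{3/2}n^{-1/4}.$$
Among the points of $C$ with $|\zeta|\le\varrho$, let $C_-$ consist of those with $t\le bt^0$, and $C_+$ of those with $t\ge(b+\Delta/2)t^0$. Define
$$T(\zeta,a,t)=(\zeta,a,0)\ \text{ on }C_-,\qquad T(\zeta,a,t)=(e^{\mathrm i\theta}\zeta,a,0)\ \text{ on }C_+ .$$
This mapping is nonexpansive on each piece. It is nonexpansive across the pieces because
$$|e^{\mathrm i\theta}\zeta-\zeta'|^2-|\zeta-\zeta'|^2\le2\theta\varrho^2=(\Delta t^0/2)^2 .$$
By Kirszbraun's theorem [9], it has a nonexpansive extension to $H_1$. Composing with $P_C$, we obtain a nonexpansive $T:C\to C$ with the prescribed values.

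*Step 4: an auxiliary orbit.* Start from $y_1=(\varrho,a^0,t^0)$. Let $\{y_m\}$ be generated by (1.1) with $g$ replaced by $I$, and with $W_m$ replaced by $W_N$, where $N=\min\{m,K\}$. We show by induction that, for $m\le n+1$,
$$y_m=(\zeta_m,\lambda_ma^0,\lambda_mt^0),\qquad|\zeta_m|\le\varrho,\qquad\lambda_m=\prod_{l<m}\big(1-(1-\alpha_l)\lambda\big).$$
Note that $1-\Delta/2\le\lambda_m\le1$.

Suppose the claim holds for some $m\le n$. Then $u_{N+1}=y_m\in C_+$. By downward induction on $k$, the point $u_k$ has first coordinate of modulus at most $\varrho$, and its other coordinates are $(\lambda_ma^0,\eta_k\lambda_mt^0)$. It lies in $C_-$ if $\eta_k\le b$. Otherwise $\eta_k\ge b+\Delta$, and it lies in $C_+$, because $(b+\Delta)(1-\Delta/2)\ge b+\Delta/2$.

Let $X$ be a random variable in $\{0,\dots,N\}$ with $\mathbb P(X\ge k)=\pi_k$ for $k\le N$. Let $Y$ be the number of $k\in\{2,\dots,X+1\}$ with $u_k\in C_+$. Unfolding the recursion gives
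$$W_Ny_m=(\chi_m\zeta_m,\ \lambda_ma^0,\ \eta_1\lambda_mt^0),\qquad\chi_m=\mathbb E\,e^{\mathrm i\theta Y}.$$
So the next step applies $I-(1-\alpha_m)B$ to the last two coordinates, and
$$\zeta_{m+1}=\zeta_m-(1-\alpha_m)(1-\gamma)(1-\chi_m)\zeta_m.\tag{3.6}$$
The resulting point lies in $C$, so $P_C$ has no effect. This completes the induction.

Since $u_2\in C_+$, we have $\mathbb EY\ge\delta_1$. Every $k\le N$ with $u_k\in C_+$ has $\delta_k\le1-\eta_2/2$. Hence $\mathbb P(Y\ge l)\le(1-\eta_2/2)^{l-1}$, and $\mathbb EY^2\le c$. It follows that
$$\operatorname{Re}(1-\chi_m)\le c\theta^2=c/n,\qquad\operatorname{Im}\chi_m\ge\delta_1\theta-c\theta^2 .$$
By (3.6), $|\zeta_n|\ge(1-c/n)^n\varrho$, and therefore
$$\|y_{n+1}-y_n\|\ge c\theta\varrho\ge c\Delta^{3/2}n^{-3/4}.$$

*Step 5: the true orbit.* Take $x_1=y_1$. By (2.2), for $m\le n$ the true and auxiliary step mappings differ by at most $3n^{-2}$ on $C$. They are nonexpansive, so $\|x_m-y_m\|\le3/n$ for $m\le n+1$. The resulting error $6/n$ in the step is negligible, which proves (a).

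(b) Take $H_1=\mathbb C$, $A=0$, $T\zeta=e^{\mathrm i\theta}\zeta$ and $x_1=1$. Let $\mathbb P(X\ge k)=\pi_k$ for all $k$. Then $W_m$ is multiplication by $\chi_m=\mathbb E\,e^{\mathrm i\theta\min\{X,m\}}$, and
$$\operatorname{Re}(1-\chi_m)\le2\,\mathbb E\min\{1,\theta^2X^2\},\qquad1-\chi_m=(1-e^{\mathrm i\theta})\sum_{k\le m}\pi_ke^{\mathrm i(k-1)\theta}.$$
The expectation is at most $c\theta^2$ in the first case and $c\theta^s$ in the second. Choose $\theta=n^{-1/2}$ or $\theta=n^{-1/s}$, respectively. Then $\operatorname{Re}(1-\chi_m)\le c/n$. By dominated convergence, $|1-\chi_n|/\theta\to\sum_{k\ge1}\pi_k>0$.

The orbit with $g$ replaced by $I$ obeys (3.6), so its $n$th step is at least $c\theta$. As in Step 5, restoring $g$ changes this by $O(1/n)$. □

Combining the two theorems gives the table in Section 1 and the answer to the Question.

**Corollary 3.3.** *Let $\alpha_n=1/(n+1)$. The largest $\rho$ for which some choice of weights gives $\mathcal R_n=O(n^{-\rho})$ is $3/4$. It is attained by $\delta_k=k/(k+s)$ for every $s\in[5/4,4/3]$, and these weights satisfy $\sum\pi_k<\infty$. For $s=9/7$, the worst case has exact order $n^{-3/4}$ over all nonexpansive $T$, and exact order $n^{-7/9}$ over affine $T$.*

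The examples in Theorem 3.2 depend on $n$. Because $g$ need only be an MK contraction, they can be merged into one problem.

**Corollary 3.4.** *Let $\alpha_n\to0$ and $\varepsilon>0$. For every sequence of weights there is a single problem in $\ell^2$, with $C$ compact, $\Omega\neq\emptyset$ and $g$ an MK contraction, such that*
$$\limsup_{n\to\infty}n^{3/4+\varepsilon}\|x_{n+1}-x_n\|=\infty .$$

*Proof.* Choose large $n_i$ with $2^{-i}n_i^{\varepsilon/2}\to\infty$. Scale the example of Theorem 3.2(a) for $n_i$ by $2^{-i}$, and form the orthogonal sum of these examples. The set $C$ is a compact product of balls, and (1.1) acts on each block separately. The $i$th block gives the required lower bound at $n=n_i$.

The sum $g$ strictly decreases distances. By compactness, for each $d>0$ the ratio $\|g(x)-g(y)\|/\|x-y\|$ is bounded away from one on $\{\|x-y\|\ge d\}$. Hence $g$ is an MK contraction. □

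**Remark 3.5.** If distinct mappings $T_k$ are allowed, take $T_1$ to be a rotation and $T_k=I$ for $k\ge2$. The proof of Theorem 3.2(b), with $X$ replaced by $\min\{X,1\}$, then gives the lower bound $cn^{-1/2}$ for all weights. This is why the family is first merged into one mapping.

**Remark 3.6.** Up to $O(1/n)$, the step in Theorem 3.1 equals the residual $\|x_n-P_CU_nx_n\|$ of the combined problem. The gain does not extend to $\|x_n-Tx_n\|$, which is at least $cn^{-1/2}$ in the example of Theorem 3.2(a) when the weights converge. Our rates count iterations of (1.1). Since $W_n$ uses $n$ evaluations of $T$, they are not bounds on evaluation complexity. We do not know whether the logarithm in Theorem 3.2(a) is needed, and we have not determined the exact order for $s<5/4$ or $s=2$.
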